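\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Data Reuse with Arbitrarily Many Tests: Invariance, a Sharp Overlap Threshold, and the Capacity of a Dataset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests computed on overlapping parts of one dataset tend to err together. Dale, Rodu, Currie and Baiocchi proved that a fixed number of asymptotically linear statistics on such data are jointly normal in the limit. Questions about how many studies a dataset can support require the number of tests to grow.

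We prove a finite-sample invariance principle for the error count that allows any number of tests and any pattern of overlap. For two-sided tests, we give a necessary and sufficient condition, for every sequence of designs, for the Gaussian model to be valid over a class of statistics: the squared linearization error must be negligible compared with the overlap-weighted mean overlap.

We then determine the capacity of a dataset. If each study uses a fraction $r$ of the data and has linearization error $\eta$, the capacity has order $\min\{r^{-2},(r\eta^2)^{-1}\}$. When $\eta^2=o(r)$ we find the exact constant, show that no coordinated allocation improves on independent subsampling, and approximate the law of the entire vector of decisions in total variation.
\end{abstract}

\section{Introduction}

A public registry may be analyzed by thousands of groups who never communicate. Each group can control its own Type I error rate, but the total number of errors has a distribution that depends on which observations the groups share.

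Dale, Rodu, Currie and Baiocchi \cite{DRCB} studied this problem for asymptotically linear statistics. Their Theorem 1 states that a \textit{fixed} number $C$ of them have a joint normal limit with covariance $\varrho_{ij}\EE[\psi_i\psi_j]$, where $\varrho_{ij}$ measures overlap and the $\psi_i$ are influence functions. Working inside this Gaussian model, they found that independent subsampling of a fraction $r$ of the data supports on the order of $r^{-2}$ two-sided tests, whereas data splitting supports $r^{-1}$. The limit theorem does not reach that regime. The variance of the error count is a sum of $C^2$ covariances, and an $o(1)$ error in each can swamp a total of order $C$.

Several lines of work address growing families. \textit{High-dimensional central limit theorems} approximate probabilities of rectangles \cite{CCK,CCKK} or the $k$th largest coordinate \cite{SF}. We need the fluctuations of a count near $C\alpha$, with no restriction on $C$. \textit{Incomplete $U$-statistics} \cite{Janson} describe the count when every investigator runs the same test. For kernels of growing order, Song, Chen and Kato \cite{SCK} treat random designs with a nondegenerate first projection, but two-sided tests are nearly degenerate. Miglioli and Awan \cite{MA} allow degeneracy and any deterministic design. For overlapping samples of size $n$, their general bound is informative only when $C\gg n^4$. Barthel and Jentsch \cite{BJ} obtain chaos limits when the normalized projections of the kernel are assumed to converge. Finally, \textit{invariance principles} for polynomials and approximate polynomials \cite{MOO,HAO} supply the replacement strategy and the low-influence condition that we use. In our problem the first projection is not invariant, and must be separated from the rest and estimated sharply.

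Theorem~\ref{thm:main} is our main result. It removes the restriction to fixed $C$, has constants independent of $C$ and of the design, and implies Theorem 1 of \cite{DRCB} through Corollary~\ref{cor:qual}. Section~\ref{sec:count} applies it to two-sided tests, and Theorem~\ref{thm:sharp} shows that the resulting threshold is sharp for every design. Section~\ref{sec:sub} gives the total variation approximation (Theorem~\ref{thm:tv}) and the capacity (Theorem~\ref{thm:cap}). Section~\ref{sec:ex} checks the hypotheses for common statistics. Proofs are in Appendix~\ref{app}.

\section{Gaussian Approximation for Any Number of Overlapping Test Statistics}

Let $X_1,\dots,X_N$ be iid. A \textit{design} is a list of nonempty sets $D_1,\dots,D_C\subseteq[N]$. Put
\[
n_i=|D_i|,\qquad n=\min_i n_i,\qquad \varrho_{ij}=\frac{|D_i\cap D_j|}{\sqrt{n_in_j}}.
\]
The standardized statistic $S_i$ is a symmetric function of $(X_k)_{k\in D_i}$. Its influence function satisfies $\EE\psi_i=0$, $\EE\psi_i^2=1$ and $\EE\psi_i^4\le\kappa$. Its linear part is $L_i=n_i^{-1/2}\sum_{k\in D_i}\psi_i(X_k)$.

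\begin{definition}
Fix an integer $q\ge1$. The statistic $S_i$ has \emph{linearization error at most $\eta$} if there is a random vector $Q_i$, which is a sum of square-integrable functions of at most $q$ observations from $D_i$ each, such that
\[
\EE|Q_i|^2\le\eta^2,\qquad \PP\bigl(|S_i-L_i|>|Q_i|\bigr)\le\eta^2.
\]
\end{definition}

Every asymptotically linear statistic satisfies this with constant $Q_i$ and some $\eta\to0$. Smooth statistics have $\eta=O(n^{-1/2})$; see Section~\ref{sec:ex}. We let $\eta$ be a common bound for all $i$, and write
\[
\eps=\eta+\kappa/\sqrt n .
\]

For the Gaussian model, let $G_k=(G_{ik})_{i\le C}$ be iid centered Gaussian vectors with covariance $\EE[\psi_i\psi_j]$, and set $Z_i=n_i^{-1/2}\sum_{k\in D_i}G_{ik}$. Then $(Z_i)\sim\mathcal N_C(0,\Sigma)$ with $\Sigma_{ij}=\varrho_{ij}\EE[\psi_i\psi_j]$, as in \cite{DRCB}. We compare
\[
F=\sum_i g_i(S_i)\qquad\text{and}\qquad F_G=\sum_i g_i(Z_i),
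\]
where $g_i:\mathbb R\to\mathbb R$ has total variation at most $2w_i$, with $w_i>0$. Counts of one-sided or two-sided rejections have $w_i=1$. The design enters through
\[
\Lambda_m=\sum_{i,j}w_iw_j\varrho_{ij}^m,\qquad
\ell_k=\sum_{i:\,k\in D_i}\frac{w_i}{\sqrt{n_i}},\qquad
\lambda_k=\sum_{i,j:\,k\in D_i\cap D_j}\frac{w_iw_j\varrho_{ij}}{\sqrt{n_in_j}}.
\]
Since $\sum_k\ell_k^2=\Lambda_1$ and $\sum_k\lambda_k=\Lambda_2$, the last two quantities measure the share carried by observation $k$.

Write $Y^\circ=Y-\EE Y$. Let $\Pi_m$ be the projection onto degree $m$ of the Hoeffding decomposition \cite{Hoeffding,ES}, taken in the variables $X_k$ or $G_k$ as appropriate. Thus $\Pi_1F=\sum_k\EE[F^\circ\mid X_k]$ is the H\'ajek projection, and $\Pi_{\ge2}F=F^\circ-\Pi_1F$. An \textit{additive term} is a sum $A=\sum_kh_k(X_k)$ of centered variables with finite third moments. Its Gaussian version is $A_G=\sum_kH_k$, where the $(H_k,G_k)$ are independent centered Gaussian vectors with the covariances of $(h_k,\psi_1,\dots,\psi_C)(X_k)$. Finally, $W_2(Y,Y')$ is the infimum of $\|Y-Y'\|_2$ over couplings.

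\begin{theorem}\label{thm:main}
There is a constant $K$, depending only on $q$, such that the following hold for all $N$, all $C$ and all designs.
\begin{enumerate}[label=\alph*)]
\item For an additive term $A$, let $\sigma^2=\VV(A)+\Lambda_2$ and $\tau=\sigma^{-3}\sum_k(\EE|h_k|^3+\kappa\lambda_k^{3/2})$. Then
\[
W_2\bigl(A+\Pi_{\ge2}F,\ A_G+\Pi_{\ge2}F_G\bigr)\le K\sigma(\eps+\tau)^{1/15}.
\]
\item We have
\[
W_2(F^\circ,F_G^\circ)\le K\sqrt{\Lambda_1}\Bigl(\eps+\sqrt{\kappa/\Lambda_1}\,\max_k\ell_k\Bigr)^{1/15}.
\]
\item If every $g_i$ is even, then with $\theta=\eps\sqrt{\Lambda_1/\Lambda_2}$,
\[
W_2(F^\circ,F_G^\circ)\le K\sqrt{\Lambda_2}\,\bigl(\theta^{1/15}+\theta\bigr).
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:main}.

\begin{remark}
Taking $A=\Pi_1F$ in part (a) approximates $F^\circ$ itself. So, when no observation dominates, the only correction the Gaussian model can need is to its H\'ajek projection. Part (b) says that no correction is needed at scale $\sqrt{\Lambda_1}$, which is the scale of one-sided counts. Part (c) concerns the finer scale $\sqrt{\Lambda_2}$ of two-sided counts.
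\end{remark}

For qualitative conclusions, neither fourth moments nor a rate of linearization is needed.

\begin{corollary}\label{cor:qual}
Consider a sequence of problems with $n\to\infty$ and $C$ arbitrary. In place of the bounds $\kappa$ and $\eta$, assume that the $\psi_i^2$ are uniformly integrable and that $\max_i\PP(|S_i-L_i|>x)\to0$ for each $x>0$.
\begin{enumerate}[label=\roman*)]
\item If $\sum_k(\EE|h_k|^3+\lambda_k^{3/2})=o(\sigma^3)$, the distance in Theorem~\ref{thm:main}(a) is $o(\sigma)$.
\item If $\max_k\ell_k=o(\sqrt{\Lambda_1})$, then $W_2(F^\circ,F_G^\circ)=o(\sqrt{\Lambda_1})$.
\end{enumerate}
\end{corollary}

To recover Theorem 1 of \cite{DRCB}, fix $C$ and suppose the $\varrho_{ij}$ converge. By Slutsky's lemma we may take $S_i=L_i$, so symmetry is no restriction. Apply (ii) to $g_i(x)=b_i\one\{x\le u_i\}$. Here $\ell_k\to0$, $\Lambda_1\asymp1$ and $\EE F-\EE F_G\to0$. As the $b_i$ are arbitrary, the Cram\'er--Wold theorem gives joint convergence of the indicators, and hence of the joint distribution functions.

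\section{Implications for the Distribution of the Error Count}\label{sec:count}

Fix $\alpha\in(0,1)$ and let $c=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Under the global null, the error count and its Gaussian counterpart are
\[
E=\sum_i\one\{|S_i|>c\},\qquad E_G=\sum_i\one\{|Z_i|>c\}.
\]
For these counts we take $w_i=1$, and constants may depend on $\alpha$.

\subsection{Gaussian Calculations Are Valid When Linearization Error Is Small Relative to Overlap}

Mehler's formula gives $\VV(E_G)=\sum_{i,j}R(\Sigma_{ij})$, where $R$ is an even power series with nonnegative coefficients, $R(0)=0$ and $R(1)=\alpha(1-\alpha)$. Since $\EE[(Z^2-1)\one\{|Z|>c\}]=2c\phi(c)$ for standard normal $Z$,
\begin{equation}\label{eq:R}
v_\alpha x^2\le R(x)\le\min\{\alpha(1-\alpha)x^2,\ v_\alpha x^2+x^4\},\qquad v_\alpha=2c^2\phi(c)^2 .
\end{equation}
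Thus $\VV(E_G)\asymp\Lambda_2$ whenever $\Lambda_2=O(C)$, and also whenever the $|\EE[\psi_i\psi_j]|$ are bounded away from zero.

By Theorem~\ref{thm:main}(c), $W_2(E^\circ,E_G^\circ)=o(\sqrt{\Lambda_2})$ as soon as
\begin{equation}\label{eq:threshold}
\eps^2=o\left(\frac{\sum_{i,j}\varrho_{ij}^2}{\sum_{i,j}\varrho_{ij}}\right).
\end{equation}
The ratio on the right is the overlap-weighted mean overlap. The distance $W_2$ bounds the error in the standard deviation and in every stop-loss premium $\EE(E^\circ-x)_+$, so all of these may then be computed in the Gaussian model.

\begin{corollary}\label{cor:regular}
Every design has $\theta^2\le\eps^2\min\{N/n,\sqrt C\}$. In particular, if $\eps=O(n^{-1/2})$ and $\min\{N,C\}=o(n^2)$, then \eqref{eq:threshold} holds for every design.
\end{corollary}

This follows from $\Lambda_2\ge C$ and two applications of Cauchy--Schwarz:
\begin{equation}\label{eq:welch}
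\Lambda_1\ge\frac{(\sum_k\ell_k)^2}{N}\ge\frac{C^2n}{N},\qquad \Lambda_2\ge\frac{\Lambda_1^2}{C^2}.
\end{equation}
So for smooth statistics with $n\gg\sqrt N$, there is no limit on the number of tests.

\subsection{The Threshold Is Sharp for Every Design}

Condition \eqref{eq:threshold} cannot be weakened, even if every statistic is exactly standard normal. Let $z=\Phi^{-1}(1-\alpha)$.

\begin{theorem}\label{thm:sharp}
For every design and every $\eta\in(0,1]$ there are statistics $S_i\sim\mathcal N(0,1)$, with $\kappa=3$, $q=1$ and linearization error at most $\eta$, for which
\begin{align}
E&=E_G+\tfrac12\eta\phi(z)\sqrt{\Lambda_1}\,Y_0+\mathcal R,\qquad \EE\mathcal R^2\le K\eta\Lambda_2,\label{eq:decomp}\\
\VV(E)&\ge C\alpha(1-\alpha)+\tfrac14\eta^2\phi(z)^2(\Lambda_1-C).\label{eq:varlow}
\end{align}
Here $Y_0$ is standard normal and independent of $E_G$.

Consequently, fix $\kappa\ge3$ and let $n^{-1/2}\le\eta\to0$. Along any sequence of designs, $W_2(E^\circ,E_G^\circ)=o(\sqrt{\Lambda_2})$ holds for all families with these bounds if and only if $\eta^2\Lambda_1/\Lambda_2\to0$. Otherwise the approximation fails even in distribution.
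\end{theorem}

The proof is given in Appendix~\ref{app:sharp}.

\section{Subsampling and Capacity}\label{sec:sub}

Under \textit{egalitarian subsampling} \cite{DRCB}, the $D_i$ are independent uniform subsets of size $n=rN$, drawn independently of the data. The size of an intersection is hypergeometric, so for $i\ne j$,
\begin{equation}\label{eq:hyper}
\EE\varrho_{ij}=r,\qquad \EE\varrho_{ij}^2\le r^2+N^{-1},\qquad \EE\varrho_{ij}^4\le8(r^4+N^{-1}).
\end{equation}
Note also that $N^{-1}\le r\eps^2$.

When $N=C=n^2$, \eqref{eq:welch} and \eqref{eq:hyper} give a design with $\Lambda_1\ge n^3$ and $\Lambda_2\le3n^2$. By Theorem~\ref{thm:sharp}, the condition $o(n^2)$ in Corollary~\ref{cor:regular} therefore cannot be replaced by $O(n^2)$. The choice $r=b/\sqrt N$ studied in \cite{DRCB} lies on this boundary.

\subsection{The Whole Vector of Decisions Follows the Gaussian Model}

In this subsection, laws include the randomness of the design. Let $\alpha_i=\PP(|S_i|>c)$ and $c_i=\Phi^{-1}(1-\alpha_i/2)$, so that $c_i=c$ for tests of exact level $\alpha$.

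\begin{theorem}\label{thm:tv}
Under egalitarian subsampling, suppose that $\eps\to0$, $Cr^2=O(1)$ and $Cr\eps^2\to0$.
\begin{enumerate}[label=\alph*)]
\item The total variation distance between the laws of $(\one\{|S_i|>c\})_{i\le C}$ and $(\one\{|Z_i|>c_i\})_{i\le C}$ tends to zero.
\item If all the $\psi_i$ are equal, $C\to\infty$ and $Cr^2\to\gamma$, then for independent standard normal $Y_1,Y_2$,
\[
E^\circ/\sqrt C\ \xrightarrow{d}\ \sqrt{\alpha(1-\alpha)}\,Y_1+\sqrt\gamma\,c\,\phi(c)\,(Y_2^2-1).
\]
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:tv}. Part (a) covers every event determined by which studies reject. Part (b) has the form of Janson's limits for fixed kernels \cite{Janson}. It shows that the excess variance comes with an exponential upper tail.

\subsection{Egalitarian Subsampling Has Optimal Capacity, But Capacity Depends on the Statistics}

An \textit{allocation procedure} draws, for each $C$ and independently of the data, a design with all $|D_i|=n$. It may coordinate the investigators in any way. Following \cite{DRCB}, its Expected Variance Ratio is
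\[
\mathrm{EVR}=\frac{\EE[\VV(E\mid D_1,\dots,D_C)]}{C\alpha(1-\alpha)}.
\]

\begin{definition}
The \emph{capacity} of a procedure at tolerance $\delta>0$ is the largest $C$ for which $\mathrm{EVR}\le1+\delta$ for all data distributions and all families of statistics obeying the bounds $\kappa$ and $\eta$.
\end{definition}

\begin{theorem}\label{thm:cap}
Fix $\alpha,\delta,q$ and $\kappa\ge3$. Let $r\to0$ and $n^{-1/2}\le\eta\to0$. Let $C_{\rm eg}$ be the capacity of egalitarian subsampling and $C_{\rm opt}$ the largest capacity of any allocation procedure. Then
\[
C_{\rm eg}\asymp C_{\rm opt}\asymp\min\Bigl\{\frac1{r^2},\frac1{r\eta^2}\Bigr\}.
\]
If moreover $\eta^2=o(r)$, then
\[
C_{\rm eg}\sim C_{\rm opt}\sim\frac{\alpha(1-\alpha)}{2c^2\phi(c)^2}\cdot\frac{\delta}{r^2}.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:cap}. Subsampling thus always supports more tests than the $1/r$ allowed by splitting. Under asymptotic linearity alone, however, the gain can diverge arbitrarily slowly. The order $r^{-2}$ predicted by the Gaussian model is guaranteed exactly when $\eta^2=O(r)$.

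\section{Worked Examples}\label{sec:ex}

\subsection{$U$-Statistics and Smooth Functions of Means}

For a nondegenerate $U$-statistic with a fixed square-integrable kernel of order $q$, take $Q=S-L$. The Hoeffding decomposition gives $\eta=O(n^{-1/2})$.

Next let $S=\sqrt n\,(m(\bar Y)-m(\mu))$, where $\bar Y$ is a mean of iid vectors with mean $\mu$ and finite fourth moments, and $m$ is twice continuously differentiable near $\mu$. By Chebyshev's inequality and Taylor's theorem, $|S-L|\le Q:=K\sqrt n\,|\bar Y-\mu|^2$ outside an event of probability $O(1/n)$. Hence $\eta=O(n^{-1/2})$ with $q=2$. Lattice distributions are allowed.

Small rescalings are harmless. If $|b|\le1$, the vector $\sqrt2(2Q,bL)$ shows that
\begin{equation}\label{eq:rescale}
(1+b)S\text{ has linearization error at most }K(\eta+|b|).
\end{equation}

\subsection{Regression $t$-Tests on a Shared Cohort}

Section 5.2 of \cite{DRCB} simulates ten univariate regressions on Gaussian data under the global null. Each $t$-statistic is a smooth function of five means, multiplied by $\sqrt{n-2}$. So $\kappa=9$ and $\eps=O(n^{-1/2})$, uniformly over the regressions.

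Take $n\sim N^\beta$. If $1/2<\beta<1$, Corollary~\ref{cor:regular} applies to any number of such regressions on any design. At $\alpha=0.05$ we have $v_\alpha\approx0.02624$, and the capacity for this class of statistics is asymptotically about $1.81\,\delta N^{2-2\beta}$. If $0<\beta\le1/2$, the capacity for the class has order $N$. Shrinking the subsamples below $\sqrt N$ therefore does not raise the order of the guaranteed capacity.

\section{Discussion}

The Gaussian description of data reuse extends to arbitrarily large families of tests. For two-sided tests it relies on a cancellation between the two tails, which makes the H\'ajek projection of each decision small. Linearization error disturbs this cancellation, and \eqref{eq:threshold} says when the disturbance is negligible.

There are three limitations. We do not claim that the exponent $1/15$ is optimal; it is the threshold and the capacity that are sharp. Sharpness is over a class, so a particular statistic with additional symmetry may do better. Finally, the scales $\sqrt{\Lambda_1}$ and $\sqrt{\Lambda_2}$ depend only on the design. They can be much larger than the actual standard deviation when overlap is heavy and the influence functions are nearly orthogonal.

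\appendix
\section{Proofs}\label{app}

The constant $K$ may change from line to line, and $Z$ denotes a standard normal variable independent of everything else.

\subsection{Preliminary Estimates}

Put $d_{ik}=\one\{k\in D_i\}/\sqrt{n_i}$ and $m_{kl}=\sum_iw_id_{ik}d_{il}$. Then $\varrho_{ij}=\sum_kd_{ik}d_{jk}$ and $\lambda_k=\sum_lm_{kl}^2$. The matrix $(m_{kl})$ is positive semidefinite with Frobenius norm $\sqrt{\Lambda_2}$, so $\lambda_k\le\sqrt{\Lambda_2}\,m_{kk}$. Since $m_{kk}\le\ell_k/\sqrt n$, Cauchy--Schwarz gives
\begin{equation}\label{eq:share}
\sum_k\lambda_k^{3/2}\le\sqrt{\Lambda_2}\sum_km_{kk}\sqrt{\lambda_k}\le\Lambda_2\sqrt{\Lambda_1/n}.
\end{equation}

The first lemma is the classical computation behind \cite{Hoeffding,DKS}.

\begin{lemma}\label{lem:overlap}
Let $y_1,\dots,y_N$ be independent. Suppose each $B_i$ is a square-integrable symmetric function of identically distributed variables $(\varphi_{ik}(y_k))_{k\in D_i}$. Then for $m\ge1$,
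\[
|\EE[\Pi_mB_i\,\Pi_mB_j]|\le\varrho_{ij}^m\|\Pi_mB_i\|_2\|\Pi_mB_j\|_2 .
\]
In particular, if $\|\Pi_1B_i\|_2\le bw_i$ for all $i$, then $\|\Pi_1\sum_iB_i\|_2\le b\sqrt{\Lambda_1}$. If $\|B_i^\circ\|_2\le bw_i$ for all $i$, then $\|\Pi_{\ge2}\sum_iB_i\|_2\le b\sqrt{\Lambda_2}$.
\end{lemma}

\begin{proof}
By symmetry, the $\binom{n_i}m$ components of $\Pi_mB_i$ have equal norms. Only components indexed by subsets of $D_i\cap D_j$ contribute to the inner product. With $o=|D_i\cap D_j|$, we have $\binom om\le(o/n_i)^m\binom{n_i}m$, and likewise for $j$. This proves the first claim. For the others, sum over $i,j,m$ and use Cauchy--Schwarz in $m$.
\end{proof}

Replacing $S$ by $L$ can change an indicator by $\sqrt\eps$ in $L^2$. The next lemma shows that its first projection changes by only $O(\eps)$, which is what makes our threshold sharp. Related estimates for degree-one coefficients of Boolean halfspaces appear in \cite{MORS}.

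\begin{lemma}\label{lem:first}
Let $S$ be a statistic of $n$ observations with linear part $L$, obeying the bounds $\kappa$ and $\eta$. Let $g$ have total variation at most $1$, and set $a=\EE[Zg(Z)]$. Then
\[
\|g(S)-g(L)\|_2^2\le K\eps,\qquad \|\Pi_1g(S)-aL\|_2\le K\eps .
\]
\end{lemma}

\begin{proof}
Up to a constant, $g$ is a signed mixture, of total mass at most $1$, of indicators $\one\{x>u\}$ and $\one\{x\ge u\}$. By Minkowski's inequality we may assume $g$ is one such indicator. We may also assume $n\ge q+3$, since otherwise $\eps$ is bounded below.

\textit{Step 1: replacing $S$ by $L$.} Let $V$ be either the constant $1$ or a sum of centered functions of single observations with $\|V\|_2=1$. Split the sample into $q+2$ blocks of nearly equal size. Since $\EE|\psi|^3\le\sqrt\kappa$, the Berry--Esseen theorem shows that the part of $L$ from any one block lies in a given interval of length $x$ with probability at most $K(x+\sqrt{\kappa/n})$.

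Group the Hoeffding components of $Q$ and $V$ according to the set of blocks they involve. This gives orthogonal decompositions $Q=\sum_{|J|\le q}Q_J$ and $V=\sum_{|I|\le1}V_I$, each with at most $M=2^{q+2}$ terms. For every $I,J$, some block lies outside $I\cup J$. Conditioning on all other blocks gives
\[
\EE\bigl[|V_I|;\,|L-u|\le M|Q_J|\bigr]\le K\,\EE\bigl[|V_I|(|Q_J|+\sqrt{\kappa/n})\bigr].
\]
As $|Q|\le M\max_J|Q_J|$, summing over $I,J$ yields
\begin{equation}\label{eq:band}
\EE\bigl[|V|;\,|L-u|\le|Q|\bigr]\le K\bigl(\|Q\|_2+\sqrt{\kappa/n}\bigr).
\end{equation}
This also holds with any constant in place of $Q$.

If $g(S)\ne g(L)$, then $|L-u|\le|Q|$ or $|S-L|>|Q|$. By Cauchy--Schwarz, the integral of $|V|$ over the second event is at most $\eta$. Hence $\EE[|V||g(S)-g(L)|]\le K\eps$. The choice $V=1$ proves the first claim. The other choices give $\|\Pi_1(g(S)-g(L))\|_2\le K\eps$.

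\textit{Step 2: the linear statistic.} By symmetry it suffices to prove $|\EE[Vg(L)]-a\rho|\le K\eps$ for $V=n^{-1/2}\sum_kv(X_k)$, where $\EE v=0$, $\EE v^2=1$ and $\rho=\EE[v\psi]$.

Let $T=\sqrt{n/\kappa}$ and $\chi(t)=\EE e^{\mathrm it\psi/\sqrt n}$. For $|t|\le T$, Taylor's theorem gives $|\chi(t)-1+t^2/(2n)|\le|t|^3/(6nT)$, and so $|\chi(t)|\le e^{-t^2/(3n)}$. Telescoping the powers gives
\[
|\chi(t)^{n-1}-e^{-t^2/2}|\le KT^{-1}(t^2+|t|^3)e^{-t^2/6}.
\]
Also $|\sqrt n\,\EE[ve^{\mathrm it\psi/\sqrt n}]-\mathrm it\rho|\le t^2/(2T)$, because $\EE[|v|\psi^2]\le\sqrt\kappa$. The signed measure $\nu(dx)=\EE[V;L\in dx]-\rho\,\EE[Z;Z\in dx]$ therefore satisfies, for $|t|\le T$,
\[
|\hat\nu(t)|=\bigl|\sqrt n\,\EE[ve^{\mathrm it\psi/\sqrt n}]\chi(t)^{n-1}-\mathrm it\rho e^{-t^2/2}\bigr|\le KT^{-1}(t^2+t^4)e^{-t^2/6}.
\]
Let $\Theta$ be independent, with density proportional to $(\sin(x/4)/x)^4$. Its characteristic function vanishes outside $[-1,1]$, and $\EE|\Theta|<\infty$. Fourier inversion gives
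\[
\bigl|\EE[Vg(L+\Theta/T)]-\rho\,\EE[Zg(Z+\Theta/T)]\bigr|\le\int_{-T}^T\frac{|\hat\nu(t)|}{|t|}\,dt\le\frac KT .
\]
Removing $\Theta/T$ from the first expectation costs at most $K/T$, by \eqref{eq:band} applied conditionally on $\Theta$. Removing it from the second costs the same, since $|x|\phi(x)$ is bounded. As $1/T\le\eps$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}[Proof of part (a)]
Scale the $g_i$, $w_i$ and $h_k$ so that $\sigma=1$. By Lemma~\ref{lem:overlap} and orthogonality, both variables have $L^2$ norm at most $1$. We may therefore assume $b:=(\eps+\tau)^{1/15}\le1$. Put $s=b^2$.

\textit{Step 1: smoothing.} Let $f_i(x)=\EE g_i(x+sZ)$, so that $|f_i^{(j)}|\le Kw_is^{-j}$ for $j=1,2,3$. By Berry--Esseen, $\PP(|L_i-u|\le s|Z|)\le K(s+\eps)$ for all $u$. The mixture representation of $g_i$ and Lemma~\ref{lem:first} then give $\|g_i(S_i)-f_i(L_i)\|_2\le Kw_i\sqrt{s+\eps}$. By Lemma~\ref{lem:overlap},
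\begin{equation}\label{eq:smooth}
\Bigl\|\Pi_{\ge2}\Bigl(F-\sum_if_i(L_i)\Bigr)\Bigr\|_2\le Kb .
\end{equation}
The same holds for $F_G-\sum_if_i(Z_i)$.

\textit{Step 2: interpolation.} Let $\mu_k^0$ be the law of $(h_k(X_k),(d_{ik}\psi_i(X_k))_i)$ and $\mu_k^1$ the law of $(H_k,(d_{ik}G_{ik})_i)$. For $t\in[0,1]$, let $y_k=(y_{0k},y_{1k},\dots,y_{Ck})$ be independent with laws $\mu_k^t=(1-t)\mu_k^0+t\mu_k^1$. All these laws are centered, their covariances do not depend on $t$, and for $i\ge1$,
\begin{equation}\label{eq:mom}
\|y_{ik}\|_2=d_{ik},\qquad\|y_{ik}\|_3\le K\kappa^{1/6}d_{ik},\qquad\|y_{ik}^2\|_2\le K\sqrt{\kappa/n}\,d_{ik}.
\end{equation}
Let $\Pi^t_m$ denote the Hoeffding projections at time $t$, and define
\[
f(y)=\sum_if_i\Bigl(\sum_{k\in D_i}y_{ik}\Bigr),\qquad T_t=\sum_ky_{0k}+\Pi^t_{\ge2}f .
\]
Then $T_t$ is centered, and $\|T_t\|_2\le1$ by Lemma~\ref{lem:overlap}.

Let $\mathsf E_k$ and $\nu_k$ be the operators that integrate $y_k$ against $\mu_k^t$ and $\mu_k^1-\mu_k^0$ respectively. Put $\mathcal A=\sum_k\nu_k$. We claim that
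\begin{equation}\label{eq:commute}
(\mathcal A+\partial_t)T_t=\Pi^t_{\ge2}\mathcal Af .
\end{equation}
To see this, write $\Pi(x)=\sum_mx^m\Pi_m^t=\prod_k(xI+(1-x)\mathsf E_k)$. This defines the projections pointwise on bounded functions. Let $\Pi^{(k)}(x)$ be the product with factor $k$ omitted. Since $\partial_t\mathsf E_k=\nu_k$, $\nu_k\mathsf E_k=0$ and $\mathsf E_k\nu_k=\nu_k$, the operator $\mathcal B=\sum_k\nu_k\Pi^{(k)}(x)$ satisfies
\[
\partial_t\Pi(x)=(1-x)\mathcal B,\qquad\mathcal A\Pi(x)=x\mathcal B,\qquad\Pi(x)\mathcal A=\mathcal B .
\]
Comparing coefficients of $x^m$, and using $\mathcal A\sum_ky_{0k}=0$, proves \eqref{eq:commute}.

The $i$th summand of $\mathcal Af$ is a symmetric function of the iid variables $(y_{ik})_{k\in D_i}$. Because first and second moments match, a third-order Taylor expansion bounds it by $Kw_is^{-3}\sqrt{\kappa/n}$. Lemma~\ref{lem:overlap} now gives
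\begin{equation}\label{eq:drift}
\|(\mathcal A+\partial_t)T_t\|_2\le Ks^{-3}\sqrt{\kappa/n}.
\end{equation}

\textit{Step 3: the effect of one observation.} Fix $k$, and let $\mathsf E_{-k}$ integrate all coordinates except $y_k$. Put $U_i=\sum_{l\in D_i\setminus\{k\}}y_{il}$. Write $f=\sum_if_i(U_i)+\Gamma'+\Gamma''$, where, with sums over those $i$ for which $k\in D_i$,
\[
\Gamma'=\sum_if_i'(U_i)y_{ik},\qquad
\Gamma''=\sum_i\bigl[f_i(U_i+y_{ik})-f_i(U_i)-f_i'(U_i)y_{ik}\bigr].
\]
Since $(I-\mathsf E_k)\Pi^t_{\ge2}=(I-\mathsf E_k)(I-\mathsf E_{-k})$, we have $T_t=\mathsf E_kT_t+\Delta_k'+\Delta_k''$ with
\[
\Delta_k'=y_{0k}+(I-\mathsf E_{-k})\Gamma',\qquad\Delta_k''=(I-\mathsf E_k)(I-\mathsf E_{-k})\Gamma''.
\]
In the following estimates $y_k$ may have any of the laws $\mu_k^0,\mu_k^1,\mu_k^t$, while the other coordinates keep their laws at time $t$.

Let a superscript $(l)$ indicate that $y_l$ has been replaced by an independent copy $\tilde y_l$. Burkholder's and Minkowski's inequalities, applied to the martingale that reveals $y_k$ first, give for $p=2,3$
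\[
\|(I-\mathsf E_{-k})\Gamma\|_p^2\le K\sum_{l\ne k}\|\Gamma-\Gamma^{(l)}\|_p^2 .
\]
For $l\ne k$,
\begin{align*}
|\Gamma'-\Gamma'^{(l)}|&\le Ks^{-2}\sum_iw_i|y_{il}-\tilde y_{il}||y_{ik}|,\\
|\Gamma''-\Gamma''^{(l)}|&\le Ks^{-3}\sum_iw_i|y_{il}-\tilde y_{il}|\,y_{ik}^2 .
\end{align*}
Independence, \eqref{eq:mom} and $\sum_lm_{kl}^2=\lambda_k$ therefore yield
\begin{equation}\label{eq:incr}
\begin{aligned}
\|\Delta_k'\|_2&\le K\bigl(\|h_k\|_2+s^{-2}\sqrt{\lambda_k}\bigr),\\
\|\Delta_k'\|_3&\le K\bigl(\|h_k\|_3+s^{-2}\kappa^{1/3}\sqrt{\lambda_k}\bigr),\\
\|\Delta_k''\|_2&\le Ks^{-3}\sqrt{\kappa\lambda_k/n}.
\end{aligned}
\end{equation}

\textit{Step 4: smooth test functions.} Let $|\Psi''|\le1$ and $|\Psi'''|\le1$. Since $T_t$ is centered, we may subtract a linear function and assume $|\Psi'(x)|\le|x|$. Both $T_t$ and the product measure are polynomials in $t$, so
\[
\frac d{dt}\EE\Psi(T_t)=\sum_k\EE[\nu_k\Psi(T_t)]+\EE[\Psi'(T_t)\partial_tT_t].
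\]
With $U=\mathsf E_kT_t$, Taylor's theorem gives
\begin{align*}
\Psi(T_t)={}&\Psi(U)+\Psi'(U)(\Delta_k'+\Delta_k'')+\tfrac12\Psi''(U)(\Delta_k')^2\\
&+O\bigl(|\Delta_k'|^3+|\Delta_k'\Delta_k''|+|\Delta_k''|^2\bigr).
\end{align*}
Here $U$ does not depend on $y_k$, and $\Delta_k'$ is linear in $y_k$. Hence $\nu_k$ annihilates every displayed term except $\Psi'(U)\Delta_k''$ and the remainder. Moreover $\nu_k\Delta_k''=\nu_kT_t$, and replacing $\Psi'(U)$ by $\Psi'(T_t)$ in $\EE[\Psi'(U)\nu_kT_t]$ costs at most $\|\Delta_k'+\Delta_k''\|_2\|\nu_k\Delta_k''\|_2$.

Sum over $k$, using \eqref{eq:incr}, Cauchy--Schwarz and $\sum_k(\|h_k\|_2^2+\lambda_k)=1$. The result is
\[
\Bigl|\frac d{dt}\EE\Psi(T_t)-\EE[\Psi'(T_t)(\mathcal A+\partial_t)T_t]\Bigr|\le K\bigl(s^{-6}\tau+s^{-5}\sqrt{\kappa/n}+s^{-6}\kappa/n\bigr).
\]
Together with \eqref{eq:drift} and $\|\Psi'(T_t)\|_2\le1$, this gives
\begin{equation}\label{eq:test}
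|\EE\Psi(T_1)-\EE\Psi(T_0)|\le Ks^{-6}(\eps+\tau)=Kb^3 .
\end{equation}

\textit{Step 5: Wasserstein distance.} For square-integrable real variables with equal means, let $\zeta_2(Y,Y')$ be the supremum of $|\EE\Psi(Y)-\EE\Psi(Y')|$ over all $\Psi$ with $1$-Lipschitz derivative. Rio's inequality states that $W_2^2\le K\zeta_2$ for an absolute constant $K$ (\cite[Theorem 3.1]{Rio}; see also \cite{BB}).

For such a $\Psi$, the function $\Psi_b(x)=\EE\Psi(x+bZ)$ satisfies $|\Psi_b-\Psi|\le b^2/2$, $|\Psi_b''|\le1$ and $|\Psi_b'''|\le1/b$. Applying \eqref{eq:test} to $b\Psi_b$ gives $\zeta_2(T_0,T_1)\le Kb^2$, and so $W_2(T_0,T_1)\le Kb$. With \eqref{eq:smooth}, this proves (a).
\end{proof}

\begin{proof}[Proof of parts (b) and (c)]
Let $a_i=\EE[Zg_i(Z)]$, so that $|a_i|\le2w_i\phi(0)\le w_i$. Take $A=\sum_ia_iL_i$, for which $A_G=\sum_ia_iZ_i$. Lemmas~\ref{lem:overlap} and~\ref{lem:first}, applied to both models, give
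\begin{equation}\label{eq:hajek}
\|\Pi_1F-A\|_2+\|\Pi_1F_G-A_G\|_2\le K\eps\sqrt{\Lambda_1}.
\end{equation}
Hence $W_2(F^\circ,F_G^\circ)\le K\sigma(\eps+\tau)^{1/15}+K\eps\sqrt{\Lambda_1}$.

If the $g_i$ are even, then $A=0$ and $\sigma^2=\Lambda_2$. We have $\tau\le\theta$ by \eqref{eq:share}, and $\eps\le\theta$ because $\Lambda_2\le\Lambda_1$. This proves (c).

For (b) we may assume $\eps\le1$, since $F^\circ$ and $F_G^\circ$ have norms at most $K\sqrt{\Lambda_1}$. We have $\sigma^2\le2\Lambda_1$ and $\|h_k\|_3\le\kappa^{1/6}\ell_k$. By \eqref{eq:share},
\[
\sigma^3\tau\le\sqrt\kappa\,\Lambda_1\max_k\ell_k+\eps\Lambda_1^{3/2}.
\]
The claim follows from $\sigma(\eps+\tau)^{1/15}=\sigma^{4/5}(\sigma^3\eps+\sigma^3\tau)^{1/15}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:qual}}

\begin{proof}
Let $\psi_i'$ be $\psi_i\one\{|\psi_i|\le M\}$, centered and scaled to variance one, where $M\to\infty$. Uniform integrability gives $\max_i\|\psi_i-\psi_i'\|_2\to0$, and the new fourth moments are at most $KM^2$. With respect to the $\psi_i'$, the statistics have a common linearization error tending to zero, with constant $Q_i$. If $M$ grows slowly enough, Theorem~\ref{thm:main}(a) and (b) give the two conclusions for the Gaussian variables $Z_i'$ built from the $\psi_i'$.

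Realize both Gaussian models together, using the covariances of $(h_k,(\psi_i)_i,(\psi_i')_i)(X_k)$. Then $\max_i\|Z_i-Z_i'\|_2\to0$. For any $x>0$, the indicator of a half-line takes different values at $Z_i$ and $Z_i'$ with probability at most $x+\|Z_i-Z_i'\|_2^2/x^2$. Hence $\|g_i(Z_i)-g_i(Z_i')\|_2=o(w_i)$ uniformly in $i$. By Lemma~\ref{lem:overlap}, passing from $Z'_i$ to $Z_i$ changes $\Pi_1F_G$ by $o(\sqrt{\Lambda_1})$ and $\Pi_{\ge2}F_G$ by $o(\sqrt{\Lambda_2})$ in $L^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\begin{proof}
Let each $X_k$ be a pair of independent standard normal variables. Let $L_i$ and $M_i$ be the normalized sums over $D_i$ of the first and second coordinates. We may take $Z_i=L_i$.

The increasing map $J(y)=\Phi^{-1}((1+\Phi(y))/2)$ sends the standard normal law to the half-normal law. It is $1$-Lipschitz. Indeed, with $p=1-\Phi(y)$ and $\iota=\phi\circ\Phi^{-1}$, we have $J'(y)=\iota(p)/(2\iota(p/2))$, and $\iota$ is concave with $\iota(0)=0$. Put $e=\eta/2$ and
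\[
Y_i=J^{-1}(|L_i|),\qquad S_i=\operatorname{sgn}(L_i)\,J\bigl(\sqrt{1-e^2}\,Y_i+eM_i\bigr).
\]
The variables $\operatorname{sgn}(L_i)$, $Y_i$ and $M_i$ are independent, and the last two are standard normal. Thus $S_i\sim\mathcal N(0,1)$. Outside the event $|Y_i|>1/e$, which has probability at most $e^2$,
\[
|S_i-L_i|\le e^2|Y_i|+e|M_i|\le e(1+|M_i|).
\]
So $Q_i=\sqrt2\,e\,(1,M_i)$ shows that the linearization error is at most $\eta$.

As $J(z)=c$, the $i$th decision is $B_i=\one\{\sqrt{1-e^2}\,Y_i+eM_i>z\}$. It satisfies $\EE B_i=\alpha$, $\EE[B_iL_i]=0$ and $\EE[B_iM_i]=e\phi(z)$. It differs from $\one\{|L_i|>c\}=\one\{Y_i>z\}$ with probability at most $e^2+\PP(|Y_i-z|\le e(1+|M_i|))\le Ke$. Therefore
\[
\mathcal R_i=B_i-\one\{|L_i|>c\}-e\phi(z)M_i
\]
is orthogonal to $1$, $L_i$ and $M_i$, and $\EE\mathcal R_i^2\le Ke$.

By Mehler's formula, the covariance of $f(L_i,M_i)$ and $f(L_j,M_j)$ is $\sum_{m\ge1}\varrho_{ij}^m\|f_m\|_2^2$, where $f_m$ is the Hermite component of $f$ of degree $m$. Applied to $\mathcal R_i$, this gives \eqref{eq:decomp} with $\mathcal R=\sum_i\mathcal R_i$ and $Y_0=\sum_iM_i/\sqrt{\Lambda_1}$. Applied to $B_i$, keeping only $m=1$ for $i\ne j$, it gives \eqref{eq:varlow}.

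In the last statement $\eps\asymp\eta$, so sufficiency is Theorem~\ref{thm:main}(c). For necessity, \eqref{eq:decomp} gives
\[
\EE\exp\bigl(\mathrm iE^\circ/\sqrt{\Lambda_2}\bigr)=\exp\Bigl(-\frac{\eta^2\phi(z)^2\Lambda_1}{8\Lambda_2}\Bigr)\,\EE\exp\bigl(\mathrm iE_G^\circ/\sqrt{\Lambda_2}\bigr)+o(1).
\]
The last expectation has real part at least $1/2$, because $\VV(E_G)\le\Lambda_2$. The two characteristic functions can thus merge only if $\eta^2\Lambda_1/\Lambda_2\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tv}}\label{app:tv}

Given the data, the decisions are independent. The next lemma uses the second-moment method for mixtures \cite{IS} to reduce total variation to one-dimensional projections.

\begin{lemma}\label{lem:mix}
Let $\alpha_i\in(0,1)$. For a random vector $u\in\mathbb R^C$, let $\mathcal M_u$ be the mixture of product Bernoulli laws with parameters $\alpha_i+\sqrt{\alpha_i(1-\alpha_i)}\,u_i$, assumed to lie in $[0,1]$. Suppose that along a sequence, with $C$ arbitrary,
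\[
\EE|u|^2+\EE|u'|^2\le K,\qquad\sup_{|v|=1}W_2(\langle u,v\rangle,\langle u',v\rangle)\to0 .
\]
Then the total variation distance between $\mathcal M_u$ and $\mathcal M_{u'}$ tends to zero.
\end{lemma}

\begin{proof}
Relative to the product Bernoulli$(\alpha_i)$ law, $\mathcal M_u$ has density $\EE\mathcal L(u)$. Here $\mathcal L(x)=\prod_i(1+x_i\xi_i)$, and the $\xi_i$ are the standardized coordinates. For a finite signed measure $\nu$ of bounded support, orthogonality gives
\begin{equation}\label{eq:kernel}
\begin{aligned}
\Bigl\|\int\mathcal L\,d\nu\Bigr\|_2^2&=\sum_{I\subseteq[C]}\Bigl(\int\prod_{i\in I}x_i\,d\nu\Bigr)^2\\
&\le\sum_{m\ge0}\frac1{m!}\Bigl|\int x^{\otimes m}d\nu\Bigr|^2=\iint e^{\langle x,x'\rangle}\,d\nu\,d\nu .
\end{aligned}
\end{equation}

Fix $\beta,M>0$. Let $P$ project onto the eigenvectors of $\EE[uu^\top+u'u'^\top]$ with eigenvalues above $\beta$. Its rank is at most $K/\beta$. Express $Pu$ and $Pu'$ in an orthonormal basis of its range. By tightness and Cram\'er--Wold, every subsequence has a further subsequence on which they converge to the same law. By Strassen's theorem we can therefore couple $u$ and $u'$ so that $|Pu-Pu'|\to0$ in probability.

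Let $\mathcal G=\{|u|\le M,\ |u'|\le M\}$, so that $\PP(\mathcal G^c)\le K/M^2$. If $\tilde u$ is an independent copy of $u$, then \eqref{eq:kernel} and $\langle u,P\tilde u\rangle=\langle Pu,P\tilde u\rangle$ give
\[
\bigl\|\EE[\mathcal L(u)-\mathcal L(Pu);\mathcal G]\bigr\|_2^2\le e^{M^2}\EE|\langle(I-P)u,(I-P)\tilde u\rangle|\le e^{M^2}\sqrt{K\beta}.
\]
The last step holds because the second-moment matrix of $(I-P)u$ has norm at most $\beta$ and trace at most $K$. The same bound holds for $u'$. On $\mathcal G$, \eqref{eq:kernel} also gives $\|\mathcal L(Pu)-\mathcal L(Pu')\|_2^2\le2Me^{M^2}|Pu-Pu'|$. Since $\mathcal L(u)$ and $\mathcal L(u')$ are probability densities,
\[
\limsup\|\EE\mathcal L(u)-\EE\mathcal L(u')\|_1\le2K/M^2+2e^{M^2/2}(K\beta)^{1/4}.
\]
Let $\beta\to0$ and then $M\to\infty$.
\end{proof}

\begin{proof}[Proof of part (a)]
Lemma~\ref{lem:first} and Berry--Esseen give $\alpha_i=\alpha+O(\eps)$, so $c_i=c+O(\eps)$. By \eqref{eq:rescale}, $(c_i/c)S_i$ has linearization error $O(\eps)$. After this rescaling, both models use the even functions $g_i(x)=\one\{|x|>c_i\}$.

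Let $p_i$ be the average of the $i$th decision over all $n$-subsets $D$ of $[N]$. Set $u_i=(p_i-\alpha_i)/\sqrt{\alpha_i(1-\alpha_i)}$, and define $u'$ in the same way from the Gaussian data. The two laws to be compared are $\mathcal M_u$ and $\mathcal M_{u'}$. By Lemmas~\ref{lem:overlap} and~\ref{lem:first} and \eqref{eq:hyper},
\[
\EE|u|^2+\EE|u'|^2\le KC(r\eps^2+r^2)=O(1).
\]

For a unit vector $v$, the variables $\langle u,v\rangle$ and $\langle u',v\rangle$ are $F^\circ$ and $F_G^\circ$ for the deterministic family indexed by all pairs $(i,D)$ with $v_i\ne0$. Its weights are at most $K|v_i|/\binom Nn$. Since $(\sum_i|v_i|)^2\le C$, this family has $\Lambda_1\le KCr$ and $\Lambda_2\le KC(r^2+N^{-1})=O(1)$. Theorem~\ref{thm:main}(c) can be written as
\begin{equation}\label{eq:csquared}
W_2(F^\circ,F_G^\circ)^2\le K\bigl(\Lambda_2^{14/15}(\eps^2\Lambda_1)^{1/15}+\eps^2\Lambda_1\bigr).
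\end{equation}
This tends to zero uniformly in $v$, so Lemma~\ref{lem:mix} applies.
\end{proof}

\begin{proof}[Proof of part (b)]
For the random design, \eqref{eq:hyper} gives $\EE\Lambda_2=O(C)$ and $\eps^2\EE\Lambda_1=o(C)$. By \eqref{eq:csquared} and H\"older's inequality, the distance between the conditional laws given the design satisfies
\begin{equation}\label{eq:annealed}
\EE\bigl[W_2(E^\circ,E_G^\circ)^2\bigr]=o(C).
\end{equation}
This step does not use equality of the $\psi_i$. The conditional means do not depend on the design, so it suffices to treat $E_G$.

When the $\psi_i$ are equal, the $G_k$ are effectively scalars. Given them, $E_G$ is binomial with parameters $C$ and $p$, where $p$ is the average decision over all $n$-subsets. By \eqref{eq:R} and \eqref{eq:hyper}, $\VV(p)\le v_\alpha r^2+K(r^4+N^{-1})$.

The variable $Y_2=N^{-1/2}\sum_kG_k$ has correlation $\sqrt r$ with each normalized subsample sum. The projection of $p$ on $Y_2^2-1$ is therefore $rc\phi(c)(Y_2^2-1)$, which has variance $v_\alpha r^2$. Hence
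\[
C\,\EE\bigl(p-\alpha-rc\phi(c)(Y_2^2-1)\bigr)^2\le KC(r^4+N^{-1})\to0 .
\]
In particular $p\to\alpha$ in probability. The binomial central limit theorem, applied conditionally on the $G_k$, shows that $(E_G-Cp)/\sqrt C$ converges jointly with $Y_2$ to an independent $\mathcal N(0,\alpha(1-\alpha))$ variable. Adding $\sqrt C(p-\alpha)$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cap}}\label{app:cap}

\begin{proof}
Here $\eps\asymp\eta$. Since $C_{\rm eg}\le C_{\rm opt}$, it suffices to bound $C_{\rm eg}$ from below and $C_{\rm opt}$ from above.

\textit{Lower bounds.} Each decision has variance $\alpha(1-\alpha)+O(\eps)$. By Lemmas~\ref{lem:overlap} and~\ref{lem:first}, two decisions have covariance at most $K\eps^2\varrho_{ij}+\varrho_{ij}^2$. So \eqref{eq:hyper} gives
\[
\mathrm{EVR}\le1+K\eps+KC(r\eps^2+r^2),
\]
which proves the lower bound on the order of $C_{\rm eg}$.

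If $\eta^2=o(r)$ and $C=O(r^{-2})$, then \eqref{eq:annealed} holds uniformly over the class. As $W_2$ bounds the difference of standard deviations and $\EE\Lambda_2=O(C)$, the expected conditional variances of $E$ and $E_G$ differ by $o(C)$. Now \eqref{eq:R}, \eqref{eq:hyper} and $N^{-1}=o(r^2)$ give
\[
\mathrm{EVR}\le1+\frac{Cv_\alpha r^2}{\alpha(1-\alpha)}+o(1).
\]
This proves the lower bound with the stated constant.

\textit{Upper bounds.} We use the counting argument familiar from minimum-variance designs \cite[Section 4.3]{Lee}. By \eqref{eq:welch}, every design has $\Lambda_1\ge C^2r$. The average of $\varrho_{ij}$ over $i\ne j$ is therefore at least $r-1/C$. For standardized means of standard normal observations, \eqref{eq:R} and Jensen's inequality give
\[
\mathrm{EVR}\ge1+\frac{(C-1)v_\alpha(r-1/C)_+^2}{\alpha(1-\alpha)}
\]
under any procedure. Either $C<r^{-3/2}$, or $r-1/C\sim r$. In both cases $\mathrm{EVR}\le1+\delta$ forces $C\le(1+o(1))\delta\alpha(1-\alpha)/(v_\alpha r^2)$.

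For the statistics of Theorem~\ref{thm:sharp}, \eqref{eq:varlow} gives
\[
\mathrm{EVR}\ge1+\frac{\eta^2\phi(z)^2(Cr-1)}{4\alpha(1-\alpha)}
\]
under any procedure. This forces $C=O(1/(r\eta^2))$.
\end{proof}

\end{document}
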